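\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\def \R {\mathbb{R}}
\def \P {\mathbb{P}}
\def \e {\varepsilon}
\def \md {m_{\mathrm{diam}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Hyperplane tessellations of convex bodies and the slicing constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How evenly can $m$ hyperplanes cut a convex body $K \subset \R^n$? A count of the cells suggests that all of them could be about as small as $(n/m)K$. We find the true scale, in the sense of volume, for every $K$ and every $m$ up to an absolute constant. For $m \ge n^{3/2}$ it is $S(K)\, n/m$, where $S(K)$ is the constant in the slicing inequality for arbitrary measures on $K$. For smaller $m$ one optimizes over the projections of $K$. Every arrangement is matched by a non-uniform grid that uses at most $n$ of its directions. The slicing constant also obstructs small diameters: $O(n^{3/2}/\delta)$ hyperplanes cut the unit ball of any $n$-dimensional normed space into cells of diameter $\delta$, and a polytope with $4n$ vertices may need this many.
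\end{abstract}

\maketitle

\section{Introduction}

Every convex body $K$ in $\R^n$ can be divided into $(C/\delta)^n$ pieces, each of which fits in a translate of $\delta K$. An arrangement of about $n/\delta$ affine hyperplanes has that many cells. Can the division be carried out by so few hyperplanes? If not, which feature of $K$ stands in the way?

The question is suggested by an observation of Plan and Vershynin \cite[Section 1.7]{PV}. They cut a subset of the sphere into cells of small Euclidean diameter by random hyperplanes, compared the result with the metric entropy of the set, and noted that often little is lost by using hyperplanes. Here we measure the cells against $K$ itself, first by volume and later by diameter, and we allow all arrangements. The problem then becomes affine invariant.

An arrangement of hyperplanes $\{x : \ip{a_i}{x} = t_i\}$, $i \le m$, assigns to each point $x$ the vector $\Phi(x)$ of the signs of $\ip{a_i}{x} - t_i$, where zero counts as positive. The {\em cells} of $K$ are its nonempty intersections with the fibers of $\Phi$.

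\begin{definition}[Optimal mesh]
For a convex body $K \subset \R^n$ and an integer $m \ge 1$, let
$$
v(K,m) = \inf \max_Q \Big( \frac{|Q|}{|K|} \Big)^{1/n}.
$$
The infimum is over arrangements of at most $m$ affine hyperplanes, the maximum is over the cells of $K$, and $|\cdot|$ denotes volume.
\end{definition}

Since $m \ge n$ hyperplanes create at most $(em/n)^n$ cells, we have
\begin{equation} \label{eq:counting}
v(K,m) \ge \frac{n}{em}.
\end{equation}
Our main result identifies the factor by which this bound falls short. That factor has been studied before, in connection with sections of convex bodies.

\begin{definition}[Slicing constant]
A random vector $X$ in $\R^n$ is {\em $s$-spread} if, for every unit vector $\theta$, the variable $\ip{\theta}{X}$ has a density bounded by $1/s$. The {\em slicing constant} $S(K)$ is the supremum of all $s$ such that some affine image of $K$ of volume one supports an $s$-spread random vector.
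\end{definition}

Thus $S(K)$ is small if every mass distribution on $K$ has a heavy hyperplane section. For the uniform distribution, the existence of such a section is Bourgain's slicing problem, solved by Klartag and Lehec \cite{KLe}. The problem for arbitrary distributions is due to Koldobsky \cite{K14, K15}. Our $S(K)$ is the affine invariant form of his constant, with non-central hyperplanes allowed.

\begin{theorem}[Optimal tessellations] \label{thm:main}
Let $K \subset \R^n$ be a convex body and let $m \ge n^{3/2}$. Then
$$
c\, S(K) \frac{n}{m} \le v(K,m) \le C\, S(K) \frac{n}{m},
$$
where $C, c > 0$ are absolute constants. The upper bound holds for all $m \ge 1$.
\end{theorem}

\subsection{Fewer hyperplanes}

When hyperplanes are scarce, it may pay to leave some directions uncut. One then tessellates a projection of $K$ and takes the cylinders over its cells. Nothing else can be gained.

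\begin{theorem}[Any number of hyperplanes] \label{thm:all m}
For every convex body $K \subset \R^n$ and every $m \ge 1$,
$$
v(K,m) \asymp \inf_P \Big( S(PK) \frac{n}{m} \Big)^{\operatorname{rank}(P)/n}.
$$
The infimum is over all orthogonal projections $P$. The constant $S(PK)$ is computed in the range of $P$, and $P=0$ contributes the value $1$.
\end{theorem}

The sign $\asymp$ means equality up to absolute constant factors.

\subsection{Grids}

Call an arrangement a {\em grid} if it consists of families of parallel hyperplanes, and the normals of the families are linearly independent. The spacing within a family is arbitrary. A grid has at most $n$ directions, and a general arrangement can have $m$. For the volume of cells, the extra directions are worth at most a constant factor in the mesh.

\begin{theorem}[Reduction to grids] \label{thm:grids}
Suppose $m$ hyperplanes cut a convex body $K \subset \R^n$ into cells of volume at most $V$. Then some grid of at most $m$ hyperplanes, each parallel to one of the given ones, cuts $K$ into cells of volume at most $C^n V$.
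\end{theorem}

\subsection{Computing the slicing constant} \label{s:computing}

By rescaling, if an invertible affine image $K'$ of $K$ supports an $s$-spread vector, then
\begin{equation} \label{eq:S}
s \le S(K)\, |K'|^{1/n}.
\end{equation}
It follows that $S(K) |K|^{1/n}$ is monotone under inclusion. A body that supports an $s$-spread vector has width at least $s$ in every direction, which means that
\begin{equation} \label{eq:width}
s B_2^n \subseteq K' - K'.
\end{equation}
Taking volumes and using Fact~\ref{fact:RS} below gives $S(K) \le C \sqrt{n}$, as in \cite{K14}. Theorem~\ref{thm:main} and \eqref{eq:counting} give $S(K) \ge c$.

Koldobsky \cite{K15} proved that $S(K) \le C$ for unconditional bodies and for intersection bodies. By monotonicity the same holds for simplices. For all these bodies, the counting bound \eqref{eq:counting} is therefore attained up to a constant. In the other direction, Klartag and Livshyts \cite{KLi}, improving on \cite{KK}, constructed bodies with $S(K) \ge c\sqrt{n}$. One of our lemmas yields the following simple examples.

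\begin{proposition}[Large slicing constants] \label{prop:examples}
\leavevmode
\begin{enumerate}[(a)]
\item For every $n$ there is an orthogonal matrix $U$ such that $K = \conv(B_1^n \cup U B_1^n)$ has $S(K) \ge c \sqrt{n}$.
\item Let $K_p$ be the unit ball of the Schatten $p$-norm on real $d \times d$ matrices. If $1 \le p \le 2$, then $S(K_p) \ge c\, d^{1/p - 1/2}$.
\end{enumerate}
\end{proposition}

\begin{remark}[All cells and most cells]
The obstruction is confined to a small part of $K$. By \cite{KLe} and Markov's inequality, $K$ has an affine image of volume one with $99\%$ of its volume inside $C\sqrt{n}\, B_2^n$. By monotonicity, the part inside this ball has a bounded slicing constant. So the factor $S(K)$ is the price of controlling every cell.
\end{remark}

\subsection{Cells of small diameter}

Now let $K$ be the unit ball of a norm $\|\cdot\|_K$. Let $\md(K,\delta)$ be the least number of hyperplanes that reduce the diameter of $K$ by the factor $\delta$, in the sense that $\|x-y\|_K \le 2\delta$ whenever $x$ and $y$ lie in the same cell of $K$. Let $D(K)$ be the infimum of the distortions of linear embeddings of $(\R^n, \|\cdot\|_K)$ into $L_1$.

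\begin{theorem}[Diameter of cells] \label{thm:diam}
For every origin-symmetric convex body $K \subset \R^n$ and every $\delta \in (0,1)$,
$$
c\,(1-\delta)\, S(K) \frac{n}{\delta} \le \md(K,\delta) \le C\, D(K) \frac{n}{\delta}.
$$
\end{theorem}

Euclidean spaces embed isometrically into $L_1$, so John's theorem gives $D(K) \le \sqrt{n}$. Together with Proposition~\ref{prop:examples}(a), this determines both extremes.

\begin{corollary}[The easiest and the hardest norms] \label{cor:extremes}
Let $0 < \delta \le 0.99$. As $K$ ranges over the origin-symmetric convex bodies in $\R^n$,
$$
\min_K \md(K,\delta) \asymp \frac{n}{\delta}, \qquad \max_K \md(K,\delta) \asymp \frac{n^{3/2}}{\delta}.
$$
The first order is attained by all subspaces of $L_1$, and the second by the convex hull of two cross-polytopes. \qed
\end{corollary}

So $O(n)$ hyperplanes halve the diameter of one cross-polytope. For the convex hull of two, it can take $cn^{3/2}$ hyperplanes to reduce the diameter by one percent. Spaces of matrices exhibit intermediate exponents.

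\begin{theorem}[Schatten classes] \label{thm:Schatten}
Let $d \ge 2$ and $0 < \delta \le 1/2$, and put $m_p = \delta^{-1} d^{\,2 + |1/p - 1/2|}$. Then
$$
\md(K_p,\delta) \asymp m_p \quad (1 \le p \le 2), \qquad
\frac{c\, m_p}{\log d} \le \md(K_p,\delta) \le C m_p \quad (2 < p \le \infty).
$$
\end{theorem}

In terms of the dimension $n = d^2$, the nuclear norm needs about $n^{5/4}/\delta$ hyperplanes. So does the operator norm, up to a logarithm.

\subsection{Optimality}

The threshold $n^{3/2}$ in Theorem~\ref{thm:main} has the right order. Let $n$ be even, and let $K$ be the product of a cube and the polytope from Proposition~\ref{prop:examples}(a), both of dimension $n/2$ and volume one. Dilate the factors by $n^{1/4}$ and $n^{-1/4}$ respectively, and take independent spread vectors in them. This shows that $S(K) \ge c n^{1/4}$. Cutting only the cube gives $v(K,m) \le (n/m)^{1/2}$, which is much smaller than $S(K)n/m$ when $m \ll n^{3/2}$.

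Our results determine the volume of the largest cell up to a factor $C^n$, so they are informative only when $m$ is large compared with $n$. For diameters we do not have a formula that is valid for each body. Such a formula cannot involve $S(K)$ alone: we will see that $S(K_p) \le C$ for $p \ge 2$, although these bodies are hard to cut by Theorem~\ref{thm:Schatten}. We do not know whether $\md(B_p^n, 1/2) = O(n)$ for $2 < p < \infty$.

\subsection{Related work: random tessellations and one-bit measurements}

The estimates of \cite{PV} were improved by Oymak and Recht \cite{OR}. The limits of Gaussian hyperplanes for uniform tessellations were established by Dirksen, Mendelson and Stollenwerk \cite{DMS} and by Dirksen and Strachan \cite{DS}. Chen, Mazumdar and Yuan \cite{CMY} recently proved nearly sharp lower bounds on the diameter of cells when sub-gaussian hyperplanes cut the set of approximately sparse vectors. All of these results concern random arrangements and the Euclidean metric.

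For arbitrary arrangements, the standard lower bound on the size of cells comes from counting them, see \cite{JLBB}. Theorems~\ref{thm:main} and \ref{thm:diam} improve that bound by the factor $S(K)$. Up to a logarithm, the upper bound $n^{3/2}/\delta$ can also be derived from John's theorem and the Euclidean estimates of \cite{JLBB, OR}. The main point of Corollary~\ref{cor:extremes} is that no design does better.

In the language of signal recovery, $\md(K,\delta)$ is the number of non-adaptive one-bit linear measurements that determine every vector of norm at most one with error $2\delta$. With adaptive measurements, $O(n \log(2n/\delta))$ always suffice, by bisection of the coordinates in an Auerbach basis.

\subsection{Related work: partitions and slicing}

Exact equipartitions by a few hyperplanes have been studied since Gr\"unbaum \cite{Gr}, mostly by topological methods; see the survey \cite{RPS}. In Conway's fried potato problem and its variants \cite{BB, CFM}, the cuts are successive and each divides only one piece. On the slicing side, the closest work to ours is that of Bobkov, Klartag and Koldobsky \cite{BKK}. They bound slicing constants from above through moments of linear functionals of order $p \ge 1$. We use moments of order $1/2$ to go in the opposite direction.

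\subsection{Overview of the argument}

A given hyperplane is unlikely to pass near a spread vector $X$. The cell of a small random perturbation of $X$ therefore has little entropy given $X$, and some cell must be large. Section~\ref{sec:entropy} makes this precise, in the manner of the entropy method of discrepancy theory \cite{Sp}.

For the upper bound we must turn the absence of spread vectors into an arrangement. In Section~\ref{sec:moments} we use stable random variables to replace densities by moments, which depend linearly on the distribution. This use of stable laws goes back to the Nikishin--Maurey factorization theory \cite{Ma}.

The main step is in Section~\ref{sec:selection}. Given many directions, we select at most $n$ of them that have a large determinant and map $K$ into a {\em hyperbolic cross} $\{\prod_i (1+|x_i|) \le C^n\}$. Such a set is easy to cut by a grid. The selection combines an extremal determinant, as in \cite{KW, Le}, with volume sampling \cite{DRVW} and an inequality of Remez type. In Section~\ref{sec:proofs} we apply it twice: to directions given by the minimax theorem, and to the normals of a given arrangement. Diameters are treated in Section~\ref{sec:diam}.

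\subsection{Notation and standard facts}

The letters $C, c$ stand for positive absolute constants, not necessarily the same at each occurrence. The unit ball of $\ell_p^n$ is $B_p^n$. Logarithms are natural. We write $\vol(b_1,\ldots,b_k)$ for the square root of the Gram determinant of these vectors; it equals $1$ if $k=0$. Matrices carry the trace inner product, and $\|\cdot\|_2$ is the corresponding Euclidean norm. Background on the next two facts can be found in \cite{AGM}.

\begin{fact}[Rogers--Shephard inequalities \cite{RS1, RS2}] \label{fact:RS}
A convex body $K \subset \R^n$ satisfies $|K-K| \le 4^n |K|$. If $P$ is an orthogonal projection, then $|PK| \cdot |K \cap P^{-1}(z)| \le 2^n |K|$ for every $z \in PK$. Hence every measurable $Q \subseteq PK$ satisfies
\begin{equation} \label{eq:cylinder}
\frac{|K \cap P^{-1}Q|}{|K|} \le 2^n \frac{|Q|}{|PK|}.
\end{equation}
\end{fact}

\begin{fact}[Coverings] \label{fact:cover}
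Let $K \subset \R^n$ be a convex body.
\begin{enumerate}[(a)]
\item The body $K-K$ can be covered by $C^n$ translates of $K$.
\item There is a linear image $K'$ of $K$, with $|K'|=1$, such that $\sqrt{n}\, B_2^n$ can be covered by $C^n$ translates of $K'$.
\end{enumerate}
\end{fact}

Part (a) follows from \cite{RZ} and Fact~\ref{fact:RS}. Part (b) follows from (a) and Milman's theorem on $M$-ellipsoids \cite{Mi}, applied to $K-K$.

\section{Proof of the lower bound in Theorem~\ref{thm:main} by an entropy argument} \label{sec:entropy}

The next lemma associates a Gaussian window with an arrangement. It says that some cell is as large as the part of $K$ seen through this window.

\begin{lemma}[Gaussian window] \label{lem:window}
Suppose the hyperplanes $\{\ip{b_i}{x} = t_i\}$, $i \le m$, cut a convex body $K \subset \R^n$ into cells of volume at most $V$. Suppose $X$ is a random vector in $K$ such that each $\ip{b_i}{X}$ has a density bounded by $1$. Put
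$$
q(y) = \frac{m}{n} \sum_{i=1}^m \ip{b_i}{y}^2.
$$
Then $\int_{K-z} e^{-q(y)} \, dy \le C^n V$ for every $z \in \R^n$.
\end{lemma}

\begin{proof}
If $z'$ minimizes $q(\cdot - z)$ on $K$, then convexity gives $q(y-z) \ge q(y-z')$ for all $y \in K$. So we may assume that $z \in K$, and after a translation that $z=0$.

Let $Z = \int_K e^{-q}$, and let $Y$ be independent of $X$ with density $e^{-q}/Z$ on $K$. Since $K/2 \subseteq K$,
$$
\E e^{3q(Y)/4} = \frac{1}{Z} \int_K e^{-q/4} = \frac{2^n}{Z} \int_{K/2} e^{-q} \le 2^n.
$$
Jensen's inequality yields $\E q(Y) \le n$. Put $\sigma_i^2 = \E \ip{b_i}{Y}^2$. By the Cauchy--Schwarz inequality,
\begin{equation} \label{eq:sigmas}
\sum_i \sigma_i \le \big( n \E q(Y) \big)^{1/2} \le n.
\end{equation}

We estimate the conditional Shannon entropy $H = H(\Phi(W) \mid X)$ of the cell containing $W = (X+Y)/2 \in K$. Given $X$, the density of $W$ is at most $2^n/Z$, so no cell has conditional probability greater than $2^n V/Z$. Thus
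\begin{equation} \label{eq:H lower}
H \ge \log \frac{Z}{2^n V}.
\end{equation}

For an upper bound, let $h$ be the binary entropy function and let $p_i(u) = \P\{\ip{b_i}{Y} \ge u\}$. Subadditivity of entropy and the assumption on the densities give
$$
H \le \sum_i \E h\big( p_i(2t_i - \ip{b_i}{X}) \big) \le \sum_i \int_\R h(p_i(u)) \, du.
$$
We have $h(p) \le C \min(p,1-p)^{3/4}$, and Chebyshev's inequality gives $\min(p_i(u), 1-p_i(u)) \le \sigma_i^2/u^2$. Hence the $i$-th integral is at most $C \int \min(1, \sigma_i/|u|)^{3/2} du \le C \sigma_i$. By \eqref{eq:sigmas} we get $H \le Cn$, and the lemma follows from \eqref{eq:H lower}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $0 < s < S(K)$. By affine invariance we may assume that $|K|=1$ and that $K$ supports an $s$-spread vector. Consider $m$ hyperplanes with unit normals $\theta_i$, whose cells have volume at most $V$. Lemma~\ref{lem:window} applies with $b_i = \theta_i/s$.

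Let $\rho = s n^{3/2}/m$. Since $\rho \le s$, the inclusion \eqref{eq:width} and Fact~\ref{fact:cover}(a) show that $\rho B_2^n$ is covered by $C^n$ translates of $K$. The average of $q$ over this ball is at most $m^2 \rho^2/(n^2 s^2) = n$. By Jensen's inequality and the lemma,
$$
e^{-n} |\rho B_2^n| \le \int_{\rho B_2^n} e^{-q} \le C^n V.
$$
Therefore $V^{1/n} \ge c\rho/\sqrt{n} = c s n/m$.
\end{proof}

\section{Toward the upper bound: moments of order one half} \label{sec:moments}

The maximum of a density is poorly suited to duality arguments, so we look for a substitute that is linear in the distribution. Assume that $0$ is an interior point of $K$. Let $\mathcal{P}(K)$ be the set of finitely supported probability measures on $K$. For $\nu \in \mathcal{P}(K)$ and $a \in \R^n$, define
$$
\|a\|_\nu = \Big( \int |\ip{a}{x}|^{1/2} \, d\nu(x) \Big)^2.
$$
A large value of $\|a\|_\nu$ does not prevent $\nu$ from putting most of its mass on a hyperplane orthogonal to $a$. A random combination of the atoms of $\nu$ has no such defect.

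\begin{lemma}[From moments to densities] \label{lem:stable}
For every $\nu \in \mathcal{P}(K)$ there is a random vector $X$ in $K$ such that $\ip{a}{X}$ has a density bounded by $6/\|a\|_\nu$ whenever $\|a\|_\nu > 0$.
\end{lemma}

\begin{proof}
Write $\nu = \sum_j p_j \delta_{x_j}$. Let $\xi_j = g_j^{-2}$, where the $g_j$ are independent standard normal variables. Each $\xi_j$ has the L\'evy distribution, for which
$$
\E e^{-u\xi_j} = e^{-\sqrt{2u}} \quad (u \ge 0), \qquad |\E e^{it\xi_j}| = e^{-\sqrt{|t|}} \quad (t \in \R).
$$
Let $X_0 = \frac14 \sum_j p_j^2 \xi_j x_j$. The characteristic function of $\ip{a}{X_0}$ has modulus $\exp(-\frac12 \sqrt{|t| \, \|a\|_\nu})$, whose integral is $16/\|a\|_\nu$. By Fourier inversion, $\ip{a}{X_0}$ has a density bounded by $8/(\pi \|a\|_\nu)$.

The Laplace transform shows that $\sum_j p_j^2 \xi_j$ is distributed as $\xi_1$. So the event $\{\sum_j p_j^2 \xi_j \le 4\}$ has probability $\P\{|g_1| \ge 1/2\} > 1/2$. On this event $X_0$ is a convex combination of $0$ and the points $x_j$. Let $X$ be $X_0$ conditioned on this event. The conditioning at most doubles the densities, and $16/\pi < 6$.
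\end{proof}

In particular, \eqref{eq:S} gives
\begin{equation} \label{eq:S lower}
S(K) \ge \frac{1}{6\, |K|^{1/n}} \min_{\|\theta\|_2=1} \|\theta\|_\nu, \qquad \nu \in \mathcal{P}(K).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) By Kashin's theorem (\cite{Ka}, see \cite[Chapter 5]{AGM}), there is an orthogonal $U$ such that $\|\theta\|_1 + \|U^T \theta\|_1 \ge c\sqrt{n}$ for all unit vectors $\theta$. Let $x$ be uniform on the $2n$ points $e_j, Ue_j$, and let $\nu$ be its law. The variable $\zeta = |\ip{\theta}{x}|$ satisfies $\E \zeta \ge c/\sqrt{n}$ and $\E \zeta^2 = 1/n$. H\"older's inequality $\E \zeta \le (\E \zeta^{1/2})^{2/3} (\E \zeta^2)^{1/3}$ then gives $\|\theta\|_\nu \ge c/\sqrt{n}$.

The body $K$ is a union of at most $\binom{4n}{n}$ simplices with a vertex at $0$, each of volume at most $1/n!$. So $|K|^{1/n} \le C/n$, and \eqref{eq:S lower} gives the claim.

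(b) Let $n=d^2$, and let $R = uv^T$ where $u, v$ are independent and uniform on $\{\pm d^{-1/2}\}^d$. All Schatten norms of $R$ equal $1$. For every matrix $a$, a direct computation and two applications of Khintchine's inequality give
\begin{equation} \label{eq:chaos}
\E \ip{a}{R}^2 = \frac{\|a\|_2^2}{n}, \qquad \big( \E |\ip{a}{R}|^r \big)^{1/r} \le \frac{r \|a\|_2}{d} \quad (r \ge 2).
\end{equation}
By H\"older's inequality, the law $\nu$ of $R$ satisfies $\|\theta\|_\nu \ge c/d$ for all unit $\theta$.

A standard Gaussian matrix $G$ has $\E \|G\|_{\mathrm{op}} \le 2\sqrt{d}$. So Urysohn's inequality gives
$$
|K_p|^{1/n} \le \frac{C}{n} \E \sup_{x \in K_p} \ip{G}{x} \le \frac{C}{n}\, d^{1-1/p} \E \|G\|_{\mathrm{op}} \le C d^{-1/2-1/p}.
$$
We conclude again by \eqref{eq:S lower}.
\end{proof}

\section{Selecting the directions of a grid} \label{sec:selection}

We continue to assume that $0$ is an interior point of $K$.

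\subsection{Hyperbolic crosses}

We first describe the sets that a grid can cut evenly.

\begin{lemma}[Cutting a hyperbolic cross] \label{lem:cross}
Let $L \subset \R^k$ be a convex body on which $\prod_{i=1}^k (1+|x_i|) \le M$. For every $m \ge 1$, some grid of at most $m$ hyperplanes orthogonal to the coordinate axes cuts $L$ into cells of volume at most $M^2 (2k/m)^k$.
\end{lemma}

\begin{proof}
Use $\lfloor m/k \rfloor$ points to divide each axis into intervals of equal probability for the density $\frac12 (1+|t|)^{-2}$. Every resulting box has product measure at most $(k/m)^k$. On $L$, the product density is at least $2^{-k} M^{-2}$.
\end{proof}

The product that defines a hyperbolic cross behaves like a polynomial of degree at most $n$. This allows us to bound it on all of $K$ by bounding it on average.

\begin{lemma}[From the average to the maximum] \label{lem:Remez}
Let $b_1, \ldots, b_k \in \R^n$ with $k \le n$, and let $F(x) = \prod_{i=1}^k (1+|\ip{b_i}{x}|)$. Then
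$$
\max_K F^{1/2} \le \frac{C^n}{|K|} \int_K F^{1/2}.
$$
\end{lemma}

\begin{proof}
Let $\tau$ be uniform on $[0,1/2]$. We claim that
\begin{equation} \label{eq:one dim}
\E \log (1+|\tau\alpha + \beta|) \ge \log(1+|\alpha|) - \log(8e), \qquad \alpha, \beta \in \R.
\end{equation}
Indeed, the left side is non-negative. It is also at least $\log|\alpha| - \log(4e)$, because the average of $\log|t|$ over an interval of length $1/2$ is at least $-\log(4e)$. Since $1+|\alpha| \le 2\max(1,|\alpha|)$, the claim follows.

Fix $x \in K$. Let $Y$ be uniform in $K$ and independent of $\tau$. The point $W = \tau x + Y/2$ lies in $K$ and has density at most $2^n/|K|$. Apply \eqref{eq:one dim} to each factor of $F$, conditionally on $Y$, and then use Jensen's inequality:
$$
\log F(x) - k \log(8e) \le \E \log F(W) \le 2 \log \E F(W)^{1/2} \le 2 \log \Big( \frac{2^n}{|K|} \int_K F^{1/2} \Big). \qedhere
$$
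\end{proof}

\subsection{The selection lemma}

Fix finitely many nonzero vectors $a_i \in \R^n$, and weights $w_i > 0$ with $\sum_i w_i = n$. Call $\nu \in \mathcal{P}(K)$ {\em admissible} if $\|a_i\|_\nu > 0$ for all $i$, and in this case put
\begin{equation} \label{eq:A}
A_\nu = \sum_i w_i \frac{a_i a_i^T}{\|a_i\|_\nu^2}.
\end{equation}
The hypothesis of the next lemma concerns one distribution at a time. Its conclusion is a single set of directions that serves all points of $K$.

\begin{lemma}[Selection] \label{lem:selection}
Let $\lambda, \Delta > 0$, and suppose that $\det(I + \lambda^2 A_\nu) \ge \Delta^2$ for every admissible $\nu$. Then there are $k \in \{0,\ldots,n\}$ and linearly independent vectors $b_1, \ldots, b_k$, each a multiple of some $a_i$, such that
\begin{equation} \label{eq:selection}
\lambda^k \vol(b_1,\ldots,b_k) \ge c^n \Delta
\qquad \text{and} \qquad
\max_{x \in K} \prod_{i=1}^k \big(1+|\ip{b_i}{x}|\big) \le C^n.
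\end{equation}
\end{lemma}

\begin{proof}
{\em Step 1: the worst distribution.}
The determinant depends on $\nu$ only through the numbers $s_i = \|a_i\|_\nu^{1/2}$. The vectors $(s_i)_i$ fill the convex hull of the compact set $\{ (|\ip{a_i}{x}|^{1/2})_i : x \in K \}$, and this hull is compact. Admissible measures exist because $K$ has interior points, and the determinant tends to infinity when some $s_i$ tends to zero. Hence some admissible $\nu$ minimizes the determinant. For this $\nu$ put
$$
b_i = \frac{a_i}{\|a_i\|_\nu}, \qquad u_i = \lambda \sqrt{w_i}\, b_i, \qquad N = I + \sum_i u_i u_i^T, \qquad \ell_i = \ip{N^{-1} u_i}{u_i}.
$$
Then $\det N \ge \Delta^2$ and $\sum_i \ell_i = \tr(I - N^{-1}) \le n$.

Let $x \in K$. Replacing $\nu$ by $(1-t)\nu + t\delta_x$ multiplies $u_i u_i^T$ by $(1 - t + t|\ip{b_i}{x}|^{1/2})^{-4}$. The right derivative of the logarithm of the determinant at $t=0$ is therefore $4 \sum_i \ell_i (1 - |\ip{b_i}{x}|^{1/2})$. It is non-negative by minimality, so
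\begin{equation} \label{eq:first order}
\sum_i \ell_i |\ip{b_i}{x}|^{1/2} \le n, \qquad x \in K.
\end{equation}

{\em Step 2: a random set of directions.}
For a set $J$ of indices, write $u_J = (u_i)_{i \in J}$ and $b_J = (b_i)_{i \in J}$. The Cauchy--Binet formula gives
$$
\det\Big(I + \sum_i z_i u_i u_i^T\Big) = \sum_J \vol(u_J)^2 \prod_{i \in J} z_i
$$
for all real $z_i$. So we may define a random set $T$ by $\P\{T = J\} = \vol(u_J)^2/\det N$. The vectors $b_T$ are linearly independent almost surely. For any numbers $y_i \ge 0$, the same identity gives
$$
\E \prod_{i \in T} (1+y_i) = \frac{\det (N + \sum_i y_i u_i u_i^T)}{\det N} \le \exp \Big( \sum_i \ell_i y_i \Big).
$$
The last step is the inequality $\det(I+A) \le e^{\tr A}$ for positive semidefinite $A$.

Let $F_T(x) = \prod_{i \in T} (1+|\ip{b_i}{x}|)$. Take $y_i = |\ip{b_i}{x}|^{1/2}$, and note that $(1+y_i^2)^{1/2} \le 1+y_i$. By \eqref{eq:first order} we obtain $\E F_T(x)^{1/2} \le e^n$ for every $x \in K$. Fubini's theorem and Markov's inequality show that, with probability at least $2/3$,
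\begin{equation} \label{eq:good 1}
\frac{1}{|K|} \int_K F_T^{1/2} \le 3e^n.
\end{equation}

{\em Step 3: the determinant.}
We have $\vol(u_J)^2 = \lambda^{2|J|} \vol(b_J)^2 \prod_{i \in J} w_i$, and $\sum_J \prod_{i \in J} w_i = \prod_i (1+w_i) \le e^n$. Hence the inequality
\begin{equation} \label{eq:good 2}
\lambda^{2|T|} \vol(b_T)^2 \ge \tfrac13 e^{-n} \det N
\end{equation}
fails with probability at most $1/3$. Choose a linearly independent family $b_T$ that satisfies both \eqref{eq:good 1} and \eqref{eq:good 2}. The first bound in \eqref{eq:selection} follows from \eqref{eq:good 2}. The second follows from \eqref{eq:good 1} and Lemma~\ref{lem:Remez}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:all m} and \ref{thm:grids} on the volume of cells} \label{sec:proofs}

\subsection{Directions from the slicing constant}

To apply Lemma~\ref{lem:selection}, we need directions and weights that work for all $\nu$ at once.

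\begin{lemma}[Universal weights] \label{lem:minimax}
Suppose $|K|=1$ and $0$ is an interior point of $K$. There are finitely many unit vectors $a_i$ and weights $w_i>0$ with sum $n$ such that $\det A_\nu \ge (48\, S(K))^{-2n}$ for every admissible $\nu$.
\end{lemma}

\begin{proof}
We first discretize. Fix $\nu_0 \in \mathcal{P}(K)$ whose support spans $\R^n$, and let $\mathcal{M} = \{(\nu+\nu_0)/2 : \nu \in \mathcal{P}(K)\}$. On the unit sphere, the functions $a \mapsto \|a\|_\mu$ with $\mu \in \mathcal{M}$ are equicontinuous, and they are uniformly bounded away from zero and infinity. Let $\{a_i\}$ be a finite net of the sphere that includes the coordinate vectors. Then $\conv\{\pm a_i/\|a_i\|_\mu\}$ contains a centered ball whose radius is independent of $\mu$ and of the net. If the net is fine enough, each point $a/\|a\|_\mu$ lies within this radius of some $a_i/\|a_i\|_\mu$. Thus
\begin{equation} \label{eq:net}
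\frac{a}{\|a\|_\mu} \in 2 \conv \Big\{ \pm \frac{a_i}{\|a_i\|_\mu} \Big\}, \qquad a \ne 0, \ \mu \in \mathcal{M}.
\end{equation}

Consider the function
$$
\Psi(w,s) = \det \Big( \sum_i w_i s_i^{-4} a_i a_i^T \Big)^{1/n}.
$$
Here $w$ ranges over the simplex $\{w_i \ge 0, \ \sum_i w_i = n\}$, and $s$ ranges over the compact convex set of the positive vectors $(\|a_i\|_\mu^{1/2})_i$, $\mu \in \mathcal{M}$. The function $\Psi$ is continuous, and it is concave in $w$ by Minkowski's determinant inequality. By the Cauchy--Binet formula, the determinant is a non-negative combination of the log-convex functions $\prod_{i \in J} s_i^{-4}$. It is therefore log-convex in $s$ or identically zero, so $\Psi$ is convex in $s$. The minimax theorem \cite{Sion} gives $\max_w \min_s \Psi = \min_s \max_w \Psi$.

To bound the right side, fix $\mu \in \mathcal{M}$ and put $b_i = a_i/\|a_i\|_\mu$. Let $w$ maximize the determinant of $A = \sum_i w_i b_i b_i^T$. This matrix is invertible. Differentiating $\log\det((1-t)A + t n\, b_i b_i^T)$ at $t=0$ shows that $\ip{A^{-1}b_i}{b_i} \le 1$ for all $i$. By \eqref{eq:net},
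$$
\|A^{-1/2} a\|_2 \le 2 \|a\|_\mu, \qquad a \in \R^n.
$$
In other words, $\|A^{1/2}\theta\|_\mu \ge 1/2$ for every unit vector $\theta$. If $X$ is the vector that Lemma~\ref{lem:stable} associates with $\mu$, then $A^{1/2}X$ is $(1/12)$-spread and lies in $A^{1/2}K$. By \eqref{eq:S}, $(\det A)^{1/n} \ge (12\, S(K))^{-2}$.

It follows that a single $w$ satisfies $\Psi(w,s) \ge (12\, S(K))^{-2}$ for all $s$. Discard the indices with $w_i=0$. If $\nu$ is admissible and $\mu = (\nu+\nu_0)/2$, then $\|a_i\|_\nu \le 4\|a_i\|_\mu$. Hence $A_\nu \succeq A_\mu/16$, which proves the lemma.
\end{proof}

\subsection{The upper bounds}

Normalize $K$ as in Lemma~\ref{lem:minimax}. For every $\lambda>0$, Lemma~\ref{lem:selection} applies with $\Delta = (\lambda/(48\, S(K)))^n$. The second bound in \eqref{eq:selection} keeps the vectors $b_i$ in a bounded set that does not depend on $\lambda$. For large $\lambda$, the first bound therefore forces $k=n$. The matrix $B$ with rows $b_1,\ldots,b_n$ then satisfies
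$$
|BK| = |\det B| \ge \big(c/S(K)\big)^n.
$$
Apply Lemma~\ref{lem:cross} to $L = BK$, with $M = C^n$. It gives a grid whose cells have relative volume at most $(C S(K) n/m)^n$. This completes the proof of Theorem~\ref{thm:main}.

Now let $P$ be an orthogonal projection of rank $k \ge 1$. Apply the bound just proved to $PK$, and pull the hyperplanes back by $P$. By \eqref{eq:cylinder},
$$
v(K,m)^n \le 2^n \Big( C S(PK) \frac{k}{m} \Big)^k \le C^n \Big( S(PK) \frac{n}{m} \Big)^k.
$$
Since also $v(K,m) \le 1$, the upper bound in Theorem~\ref{thm:all m} follows.

\subsection{Directions from a given arrangement}

It remains to prove Theorem~\ref{thm:grids} and the lower bound in Theorem~\ref{thm:all m}. Both statements are affine invariant, because a projection of an affine image of $K$ is affinely equivalent to a projection of $K$ of the same rank. So we may assume that $K$ is in the position of Fact~\ref{fact:cover}(b), with $0$ in its interior. Projecting the covering shows that
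\begin{equation} \label{eq:PK}
|PK| \ge C^{-n} |\sqrt{n}\, B_2^k| \ge C^{-n}
\end{equation}
for every orthogonal projection $P$ of rank $k \ge 1$.

Consider $m$ hyperplanes with normals $a_i$, whose cells have volume at most $V$. Put $w_i = n/m$ and $\lambda = 6m/n$, and let $\nu$ be admissible. By Lemma~\ref{lem:stable}, the rescaled normals $6a_i/\|a_i\|_\nu$ satisfy the hypothesis of Lemma~\ref{lem:window}. The corresponding quadratic form is $q(y) = \lambda^2 \ip{A_\nu y}{y}$. Summing over the translates of $K$ that cover $\sqrt{n}\, B_2^n$, we get
$$
C^n V \ge \int_{\sqrt{n} B_2^n} e^{-q(y) - \|y\|_2^2} \, dy \ge \frac12\, \pi^{n/2} \det(I + \lambda^2 A_\nu)^{-1/2}.
$$
The last step is Markov's inequality, since the Gaussian vector with density proportional to the integrand has mean squared length at most $n/2$.

Thus Lemma~\ref{lem:selection} applies with $\Delta = c^n/V$. Let $b_1,\ldots,b_k$ be the vectors it provides. If $k=0$, then $V \ge c^n$, and both statements hold with the empty grid and $P=0$.

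Suppose $k \ge 1$. Let $B : \R^n \to \R^k$ have rows $b_i$, and let $P$ be the orthogonal projection onto their span. The body $L = BK$ is linearly equivalent to $PK$. By \eqref{eq:selection} and \eqref{eq:PK},
\begin{equation} \label{eq:L}
|L| = \vol(b_1,\ldots,b_k)\, |PK| \ge \frac{c^n}{V} \Big( \frac{n}{m} \Big)^k.
\end{equation}
Lemma~\ref{lem:cross}, with $M = C^n$, cuts $L$ into cells of relative volume at most $C^n (2k/m)^k/|L| \le C^n V$. Pull this grid back by $B$. Its normals are then the $b_i$, and by \eqref{eq:cylinder} its cells in $K$ have volume at most $C^n V$. Theorem~\ref{thm:grids} is proved.

Finally, apply Lemma~\ref{lem:cross} to $L$ with $k^2$ hyperplanes, and compare the result with the lower bound of Theorem~\ref{thm:main} in dimension $k$:
$$
\Big( \frac{c\, S(L)}{k} \Big)^k |L| \le C^n \Big( \frac{2}{k} \Big)^k.
$$
Thus $S(PK)^k |L| \le C^n$. By \eqref{eq:L} we conclude that $(S(PK)\, n/m)^k \le C^n V$, which is the lower bound in Theorem~\ref{thm:all m}. \qed

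\section{Proofs of Theorems~\ref{thm:diam} and \ref{thm:Schatten} on the diameter of cells} \label{sec:diam}

In this section $K$ is origin-symmetric.

\subsection{The upper bound}

We take Cauchy normals, as in sketching algorithms for $\ell_1$ \cite{In}, and use each normal for a family of parallel hyperplanes.

Let $D = D(K)$. Finite-dimensional subspaces of $L_1$ can be approximated by subspaces of finite-dimensional $\ell_1$ spaces. So there is a norm $\|x\|_* = \sum_j |\ip{u_j}{x}|$, with finitely many terms, such that
$$
\frac{\|x\|_K}{2D} \le \|x\|_* \le \|x\|_K.
$$
Let $a = \sum_j \zeta_j u_j$, where the $\zeta_j$ are independent standard Cauchy variables. Then $\ip{a}{x}$ is distributed as $\|x\|_* \zeta_1$. Hence, for all $x$ and all $y \ne 0$,
$$
\P\{|\ip{a}{x}| \le 10 \|x\|_*\} > 0.9, \qquad \P\{|\ip{a}{y}| \le \|y\|_*/10\} < 0.1.
$$
Slabs in $\R^n$ form a class of VC dimension at most $Cn$. By the uniform law of large numbers \cite[Section 8.3]{Ve}, there is a sample $a_1,\ldots,a_N$ with $N \le Cn$ in which the frequency of every slab is within $0.1$ of its probability. Consequently, for all $x$ and all $y \ne 0$, some index $i$ satisfies
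\begin{equation} \label{eq:good index}
|\ip{a_i}{x}| \le 10 \|x\|_* \quad \text{and} \quad |\ip{a_i}{y}| > \|y\|_*/10.
\end{equation}

Put $\beta = \delta/(10D)$. Take the hyperplanes $\{\ip{a_i}{\cdot} = j\beta\}$ for all $i \le N$ and all integers $j$ with $|j\beta| \le 11$. There are at most $CDn/\delta$ of them. Let $x, x' \in K$ with $\|x-x'\|_K > 2\delta$. By \eqref{eq:good index}, some $i$ satisfies $|\ip{a_i}{x}| \le 10$ and $|\ip{a_i}{x-x'}| > \beta$. Then one of the chosen levels $j\beta$ lies strictly between $\ip{a_i}{x}$ and $\ip{a_i}{x'}$, so $x$ and $x'$ are in different cells. This proves the upper bound in Theorem~\ref{thm:diam}.

\subsection{The lower bound}

A cell of small diameter near the center of $K$ has a symmetric part that stays away from the boundary. This is why no restriction on $m$ is needed here.

\begin{lemma}[The symmetric part of a cell] \label{lem:core}
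Suppose hyperplanes with unit normals $\theta_1,\ldots,\theta_m$ cut $K$ into cells of diameter at most $2\delta$ in $\|\cdot\|_K$, where $0<\delta<1$. Let $X$ be an $s$-spread vector in $K$, let $\e = (1-\delta)/2$, and let $r_i$ be the Euclidean distance from $\e X$ to the $i$-th hyperplane. Then each $r_i$ has a density bounded by $2/(\e s)$, and
$$
Q := \{ y \in \R^n : |\ip{\theta_i}{y}| < r_i \text{ for all } i \} \subseteq \delta K.
$$
\end{lemma}

\begin{proof}
The bound on the densities is immediate. If $Q \not\subseteq \delta K$, then by shrinking a vector we find $y \in Q$ with $\delta < \|y\|_K \le 1-\e$. The points $\e X \pm y$ lie in $K$ and in the same cell, yet their distance exceeds $2\delta$.
\end{proof}

Fix $0<s<S(K)$. We may assume that $|K|=1$ and that $K$ supports an $s$-spread vector $X$. Take an arrangement as in Lemma~\ref{lem:core}. Following Gluskin \cite{Gl}, we estimate the volume of $Q$ by \v{S}id\'ak's inequality \cite{Si}: a centered Gaussian measure of an intersection of symmetric slabs is at least the product of the measures of the slabs.

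Let $\gamma$ be the centered Gaussian measure with covariance $\sigma^2 I$, where $\sigma = \e s n/m$, and let $g$ be a standard normal variable. Then
$$
\E \log \frac{1}{\gamma(Q)} \le m \cdot \frac{2\sigma}{\e s} \int_0^\infty \log \frac{1}{\P\{|g|<u\}} \, du \le Cn.
$$
On the other hand, $\gamma(Q) \le \sigma^{-n} |Q| \le (\delta/\sigma)^n$. Therefore $\sigma \le C\delta$, that is, $m \ge c\,\e s n/\delta$. This completes the proof of Theorem~\ref{thm:diam}. \qed

\subsection{Schatten classes}

Let $n = d^2$. Comparison with the Frobenius norm gives $D(K_p) \le d^{|1/p-1/2|}$. So the upper bounds in Theorem~\ref{thm:Schatten} follow from Theorem~\ref{thm:diam}. The lower bound for $p \le 2$ follows from the same theorem and Proposition~\ref{prop:examples}(b).

Let $p>2$. Let $G$ be a standard Gaussian matrix conditioned on the event $\|G\|_{\mathrm{op}} \le 4\sqrt{d}$, which has probability at least $1/2$. Put $s = \frac14 d^{-1/2-1/p}$. Then $X = sG$ lies in $K_p$ and is $s$-spread.

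The density of $X$ is at most $s^{-n}$, so $|K_p|^{1/n} \ge s$. Also $K_p \subseteq 4s\sqrt{n}\, B_2^n$. By the monotonicity noted in Section~\ref{s:computing}, $S(K_p) \le C$, and volume alone gives nothing beyond the counting bound. We will instead find in $Q$ a matrix that correlates with a matrix of rank one. As in \cite{CMY}, we make it orthogonal to the normals of the nearest hyperplanes and handle the others by a union bound.

Take an arrangement as in Lemma~\ref{lem:core}, and note that $\e \ge 1/4$. For a large absolute constant $C_1$, put
$$
\tau = \frac{C_1 \delta \log d}{d}, \qquad T = \{i : r_i \le \tau\}.
$$
Let $P$ be the orthogonal projection onto $\{\theta_i : i \in T\}^\perp$. Let $R$ be the random rank-one matrix from \eqref{eq:chaos}, independent of $X$, and put $y = 4\delta PR$.

By \eqref{eq:chaos}, $\E (1 - \|PR\|_2^2) \le \E|T|/n \le C m\tau/(sn)$. Markov's inequality gives
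\begin{equation} \label{eq:bad 1}
\P \{ \|PR\|_2^2 < 1/2 \} \le \frac{C m \tau}{s n}.
\end{equation}

For $i \in T$ we have $\ip{\theta_i}{y} = 0$, and $r_i > 0$ almost surely. For $i \notin T$ we have $\ip{\theta_i}{y} = 4\delta \ip{P\theta_i}{R}$. The moment bound in \eqref{eq:chaos} shows that, given $X$, the event $|\ip{\theta_i}{y}| \ge r_i$ has probability at most $C\exp(-c d r_i/\delta)$. If $C_1$ is large enough, it follows that
\begin{equation} \label{eq:bad 2}
\P\{y \notin Q\} \le \frac{Cm}{s} \int_\tau^\infty e^{-c d r/\delta} \, dr \le \frac{C m \tau}{s n}.
\end{equation}

One of the events in \eqref{eq:bad 1} and \eqref{eq:bad 2} always occurs. Indeed, if $\|PR\|_2^2 \ge 1/2$, then
$$
\|y\|_{K_p} \ge \|y\|_{\mathrm{op}} \ge \ip{y}{R} = 4\delta \|PR\|_2^2 \ge 2\delta,
$$
and $y \notin Q$ by Lemma~\ref{lem:core}. Adding the two probabilities, we obtain
$$
m \ge \frac{c s n}{\tau} \ge \frac{c\, d^{5/2-1/p}}{\delta \log d}.
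$$
Theorem~\ref{thm:Schatten} is proved. \qed

\end{document}
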